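# A Short Proof of Bounded Anti-synchronization Error in Range-only Target Encirclement under Persistent Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the encirclement theorem of Liu, Yuan, Meng, Su and Xie. Two agents measure their ranges to a target that combines a bounded drift with bounded jumps. If the preset trajectory is bounded and persistently exciting, the estimation error and the anti-synchronization (AS) error have explicit ultimate bounds, independent of the initial state. The proof rests on two facts: the relative position of the agents does not depend on the target, and the estimate is a weighted average of past target positions. It covers every forgetting factor in $(0,1)$ and every controller gain in $(-2,0)$, which contain the original ranges. An example shows that the errors need not tend to zero.

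## I. Introduction

Escort and surveillance missions often require mobile agents to circle a target whose position they cannot observe directly. When only distances are available, the motion of the agents must also supply the information that locates the target [1], [2].

Liu *et al.* [3] treated a target that drifts slowly and jumps at random instants. They combined a least-squares target position estimator (TPE) with a distributed anti-synchronization controller (DASC). Their main result, Theorem 2 together with the supporting Theorem 1, is that under persistent excitation the AS error is ultimately bounded if

$$0<\gamma_1\le \tfrac13,\qquad 0<3(1+\alpha)^2\ell\le\tfrac34. \tag{1}$$

Here $\gamma_1$ is the forgetting factor, $\alpha$ is the controller gain, and $\ell\ge1$ bounds the time between jumps from below. Their proof imports two-sided covariance bounds from [4], estimates two Lyapunov differences separately at jump and non-jump instants, and multiplies the resulting factors.

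Variants of the scheme are analyzed by the same method in [5], [6]. The most compact version we know is in the appendices of [6]. It requires $\gamma_1\le\frac12$ and a closed-loop pole of modulus at most $1/\sqrt3$, and it cites both the excitation property and the covariance bounds from other papers.

The tools used below are classical. The weighted-average form of least squares is applied to drifting parameters in, for example, [7], [8]. Inequality (13) corresponds to the noise estimate behind [9, Theorem 1], obtained there by a Lyapunov computation. Bounding the information matrix below by one window of data goes back to [4]. The closed equation for the relative position appears in [5], [6], and the passage of excitation through linear systems is studied in [10]. The new point is that, in this combination, each step takes a few lines and the Lyapunov recursions disappear.

The contributions are as follows:

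1. Both theorems of [3] are proved without any cited result. The proof needs no matrix inversion lemma, no upper bound on the information matrix, and no case split at jumps.
2. Condition (1) is relaxed to $0<\gamma_1<1$ and $-2<\alpha<0$. Excitation may be assumed of the relative position, as in [3], or only of the preset trajectory.
3. A gap is closed. The proof of [3, Theorem 2] lets the estimation error tend to zero, which can fail (Section IV). The bound given here accounts for that error.

## II. Problem Formulation

The agents $x_1,x_2$ and the target $s$ move in $\mathbb R^n$ (in [3], $n=2$) according to

$$x_i(k+1)=x_i(k)+u_i(k),\qquad s(k+1)=s(k)+h(k),\qquad k\ge0. \tag{2}$$

At the jump instants $k_1<k_2<\cdots$ the displacement is $h(k)=\nu(k)+\theta(k)$, and otherwise $h(k)=\nu(k)$. We assume $\|\nu(k)\|\le\bar\nu$, $\|\theta(k)\|\le\bar\theta$ and $k_{m+1}-k_m\ge\ell$, where $\ell$ is a positive integer. Any $j$ consecutive instants contain at most $\lceil j/\ell\rceil$ jumps, so

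$$\|s(k)-s(k-j)\|\le D_j:=j\bar\nu+\lceil j/\ell\rceil\bar\theta,\qquad 0\le j\le k. \tag{3}$$

Nothing else about the target is used, so the results hold for every realization of its motion.

For an estimate $\hat s(k)$, the estimation error and the AS error are

$$\hat e(k)=s(k)-\hat s(k),\qquad e_s(k)=x_1(k)+x_2(k)-2s(k).$$

The AS error vanishes exactly when the target is the midpoint of the agents.

**Problem 1.** For the TPE and DASC of [3], find constants $\varrho$ and $\sigma$ such that

1. $\limsup_{k\to\infty}\|\hat e(k)\|^2\le\varrho$;
2. $\limsup_{k\to\infty}\|e_s(k)\|^2\le\sigma$.

These are the conclusions drawn in [3], after Eq. (21) and in Eq. (27) of its arXiv version, where the constants are left unspecified. Exact AS, defined there by $e_s(k)\to0$, is false for general moving targets (Section IV). It does hold when $h(k)\to0$ (Remark 2).

## III. Estimator and Controller Design

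We first recall the scheme of [3]. Write $p(k)=x_1(k)-x_2(k)$. From their own positions and the exact ranges $d_{is}(k)=\|x_i(k)-s(k)\|$, the agents compute

$$\varpi(k)=\tfrac12\big(d_{2s}^2(k)-d_{1s}^2(k)+\|x_1(k)\|^2-\|x_2(k)\|^2\big)=p^T(k)s(k).$$

### A. Estimator design

Fix $\gamma_1,\gamma_2>0$, any $\hat s(0)$, and any symmetric positive definite $\eta(0)$. For $k\ge1$, the TPE is

$$
\begin{aligned}
\hat s(k)&=\hat s(k-1)+K(k)\big(\varpi(k)-p^T(k)\hat s(k-1)\big),\\
K(k)&=\frac{\eta(k-1)p(k)}{\gamma_1\gamma_2+p^T(k)\eta(k-1)p(k)},\\
\eta^{-1}(k)&=\gamma_1\eta^{-1}(k-1)+\gamma_2^{-1}p(k)p^T(k).
\end{aligned}\tag{4}
$$

The denominator in [3, Eq. (7)] is misprinted with $\eta(k)$. The gain in (4) is the one required by the identity $I-K(k)p^T(k)=\gamma_1\eta(k)\eta^{-1}(k-1)$ used in that paper. The same authors print it correctly in [5, Eq. (16)].

### B. Controller design

Given a preset trajectory with $\|\zeta(k)\|\le r$, the DASC is

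$$u_1(k)=\alpha\big(x_1(k)-\hat s(k)+\zeta(k)\big),\qquad u_2(k)=\alpha\big(x_2(k)-\hat s(k)-\zeta(k)\big). \tag{5}$$

Put $a=1+\alpha$, so that $-2<\alpha<0$ means $|a|<1$. Subtracting and adding the equations of the two agents gives

$$p(k+1)=a\,p(k)+2\alpha\zeta(k), \tag{6}$$

$$e_s(k+1)=a\,e_s(k)+2\alpha\hat e(k)-2h(k). \tag{7}$$

Neither the target nor the estimate enters (6). We can therefore bound $p$, then $\hat e$, then $e_s$.

### C. Convergence analysis

Both (6) and (7) have the form $y(k+1)=ay(k)+w(k)$. If $|a|<1$ and $\|w(k)\|\le b$ for $k\ge t$, the geometric series gives $\|y(k)\|\le|a|^{k-t}\|y(t)\|+b/(1-|a|)$. Hence

$$\limsup_{k\to\infty}\|y(k)\|\le\frac{\limsup_{k\to\infty}\|w(k)\|}{1-|a|}. \tag{8}$$

**Definition 1.** For an integer $N\ge1$ and $\vartheta>0$, a sequence $q$ is *$(N,\vartheta)$-exciting* if

$$\sum_{j=k}^{k+N-1}\big(v^Tq(j)\big)^2\ge\vartheta\|v\|^2\qquad\text{for all }k\ge0,\ v\in\mathbb R^n.$$

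It is *persistently exciting* if this holds for some $N$ and $\vartheta$.

For instance, every periodic sequence whose values span $\mathbb R^n$ is persistently exciting, with $N$ its period.

**Lemma 1.** *Let $-2<\alpha<0$. Then $\limsup_{k\to\infty}\|p(k)\|\le 2|\alpha|r/(1-|a|)$. If $\zeta$ is $(N_\zeta,\vartheta_\zeta)$-exciting, then $p$ is $(N_\zeta+1,\alpha^2\vartheta_\zeta)$-exciting.*

*Proof.* The first claim is (8) applied to (6). For the second, (6) gives

$$4\alpha^2\big(v^T\zeta(j)\big)^2=\big(v^Tp(j+1)-a\,v^Tp(j)\big)^2\le2\big(v^Tp(j+1)\big)^2+2\big(v^Tp(j)\big)^2 .$$

Sum over $j=k,\dots,k+N_\zeta-1$ and divide by $4$. ∎

**Theorem 1.** *Let $0<\gamma_1<1$. If $p$ is $(N,\vartheta)$-exciting and $\limsup_{k\to\infty}\|p(k)\|\le P<\infty$, then the TPE (4) satisfies*

$$\limsup_{k\to\infty}\|\hat e(k)\|^2\le\varrho:=\frac{P^2}{\gamma_1^{N-1}\vartheta}\sum_{j=1}^\infty\gamma_1^jD_j^2 . \tag{9}$$

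The series converges because $D_j\le j(\bar\nu+\bar\theta)$. By (3), $\varrho$ is nonincreasing in $\ell$, so rarer jumps can only improve the bound, as observed in [3].

*Proof.* Put $R(k)=\gamma_2\eta^{-1}(k)$, so that

$$R(k)=\gamma_1R(k-1)+p(k)p^T(k). \tag{10}$$

Multiplying (10) on the right by $\eta(k-1)p(k)$ shows that $R(k)K(k)=p(k)$. Multiplying the first line of (4) on the left by $R(k)$ then gives

$$R(k)\hat s(k)=\gamma_1R(k-1)\hat s(k-1)+p(k)p^T(k)s(k). \tag{11}$$

Fix $k\ge N$, write $\hat e=\hat e(k)$, and set

$$
\begin{aligned}
W_j&=\gamma_1^j\,p(k-j)p^T(k-j), & z_j&=s(k)-s(k-j) &&(0\le j<k),\\
W_k&=\gamma_1^kR(0), & z_k&=s(k)-\hat s(0).
\end{aligned}
$$

Unrolling (10) and (11) shows that $\hat e$ is a weighted average of the $z_j$:

$$R(k)=\sum_{j=0}^kW_j,\qquad R(k)\hat e=\sum_{j=0}^kW_jz_j . \tag{12}$$

The weights are positive semidefinite, so the variance about this average is nonnegative:

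$$0\le\sum_{j=0}^k(z_j-\hat e)^TW_j(z_j-\hat e)=\sum_{j=0}^kz_j^TW_jz_j-\hat e^TR(k)\hat e . \tag{13}$$

By excitation, $R(k)\succeq W_0+\dots+W_{N-1}\succeq\gamma_1^{N-1}\vartheta I$. Inserting this and (3) into (13) yields

$$\gamma_1^{N-1}\vartheta\,\|\hat e(k)\|^2\le\sum_{j=1}^{k-1}\gamma_1^jD_j^2\,\|p(k-j)\|^2+\gamma_1^k\|R(0)\|\big(D_k+\|\hat e(0)\|\big)^2 .$$

The last term tends to zero exponentially. Since $p$ is bounded and $\sum_j\gamma_1^jD_j^2<\infty$, the upper limit of the sum is at most the sum of the upper limits of its terms. This gives (9). ∎

**Theorem 2.** *Let $0<\gamma_1<1$ and $-2<\alpha<0$, and suppose that $\zeta$ or $p$ is persistently exciting. Under the TPE (4) and the DASC (5),*

$$\limsup_{k\to\infty}\|e_s(k)\|^2\le\sigma:=\frac{4\big(|\alpha|\sqrt\varrho+\bar\nu+\bar\theta\big)^2}{(1-|a|)^2}. \tag{14}$$

*Here $\varrho$ is given by (9) with $P=2|\alpha|r/(1-|a|)$ and with the excitation constants $(N,\vartheta)$ of $p$. If $\zeta$ is $(N_\zeta,\vartheta_\zeta)$-exciting, one may take $(N,\vartheta)=(N_\zeta+1,\alpha^2\vartheta_\zeta)$, and then $\varrho$ and $\sigma$ do not depend on the initial state.*

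*Proof.* Lemma 1 supplies the hypotheses of Theorem 1, so $\limsup_{k\to\infty}\|\hat e(k)\|\le\sqrt\varrho$. Apply (8) to (7), using $\|h(k)\|\le\bar\nu+\bar\theta$. ∎

Condition (1) implies $\gamma_1<1$ and $|a|\le\frac12$. Thus Theorems 1 and 2 solve Problem 1 for all parameters allowed in [3].

**Remark 1 (the orbits).** Let $c$ be any solution of $c(k+1)=ac(k)+\alpha\zeta(k)$. For periodic $\zeta$, extended to negative times, one can take the periodic solution $c(k)=\alpha\sum_{j\ge0}a^j\zeta(k-1-j)$. By (6), $p(k)-2c(k)=a^k(p(0)-2c(0))\to0$. Also $x_1-s=\frac12(e_s+p)$ and $x_2-s=\frac12(e_s-p)$. In the setting of Theorem 2, the agents therefore follow the opposite points $s(k)\pm c(k)$ with ultimate error at most $\sqrt\sigma/2$.

**Remark 2 (exact AS).** In the same setting, suppose that $h(k)\to0$. Restart the clock at an instant after which $\|h(k)\|\le\varepsilon$, and apply the theorems with $\bar\nu=\varepsilon$ and $\bar\theta=0$. The constants $N,\vartheta,P$ are unchanged, so $\varrho$ and $\sigma$ are fixed multiples of $\varepsilon^2$. Since $\varepsilon$ is arbitrary, $\hat e(k)\to0$ and $e_s(k)\to0$.

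## IV. Examples

The following analytical examples show the scope of the theorems and are not used in their proofs.

**Circular trajectory:** Identify $\mathbb R^2$ with $\mathbb C$ and let $\zeta(k)=re^{\mathrm i\omega k}$, where $r>0$ and $0<\omega<\pi$. The real matrix $\zeta(k)\zeta^T(k)+\zeta(k+1)\zeta^T(k+1)$ has eigenvalues $r^2(1\pm\cos\omega)$. So $\zeta$ is $(2,r^2(1-|\cos\omega|))$-exciting, however long a revolution takes. Theorem 2 and Remark 1 hold with

$$\varrho=\frac{4\sum_{j\ge1}\gamma_1^jD_j^2}{\gamma_1^2(1-|a|)^2(1-|\cos\omega|)},\qquad c(k)=\frac{\alpha re^{\mathrm i\omega k}}{e^{\mathrm i\omega}-a}. \tag{15}$$

The simulation in [3] uses such a circle, up to reflection, with $\gamma_1=0.3$, $\alpha=-0.85$ and $\ell=20$. These values violate (1), since $3(1+\alpha)^2\ell=1.35$, but they lie in the range of Theorem 2. That simulation also limits the speed of the agents, which neither analysis models.

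**A target that stays unseen:** Keep this circle and take $x_1(0)=-x_2(0)=c(0)$ and $\hat s(0)=0$. Let

$$s(k)=\mathrm iL\,\frac{c(k)}{|c(k)|},\qquad L=\frac{\bar\nu}{2\sin(\omega/2)},\qquad\bar\nu>0.$$

This target moves by $\bar\nu$ per step and never jumps. Its position is always orthogonal to $p(k)=2c(k)$, so $\varpi\equiv0$. Hence $\hat s\equiv0$ and $x_1+x_2\equiv0$, and for all $k$,

$$\|\hat e(k)\|=L,\qquad\|e_s(k)\|^2=\frac{\bar\nu^2}{\sin^2(\omega/2)} .$$

Neither error tends to zero. Letting $\omega\to0$ shows that no valid $\sigma$ can be independent of the preset trajectory, so the estimation error cannot be dropped from (14). Conversely, for $\bar\theta=0$ and $\omega\le\pi/2$, equations (14) and (15) give $\sigma\le C\bar\nu^2/\sin^2(\omega/2)$, where $C$ depends only on $\alpha$ and $\gamma_1$. In this case the bound has the correct order in both $\bar\nu$ and $\omega$.

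**No excitation:** Suppose that a unit vector $v$ is orthogonal to $p(0)$ and to every $\zeta(k)$. By (6), it is orthogonal to every $p(k)$. Take $x_1(0)=-x_2(0)$, $\hat s(0)=0$ and $s(k)=k\bar\nu v$ with $\bar\nu>0$. Again $\varpi\equiv0$, and now $\|e_s(k)\|=2k\bar\nu$ is unbounded. The excitation hypothesis therefore cannot be omitted.

## V. Conclusions

Under persistent excitation, the encirclement theorem of [3] follows from a geometric series and the nonnegativity of a weighted variance. The argument is self-contained and gives explicit ultimate bounds for all $0<\gamma_1<1$ and $-2<\alpha<0$. Like the original analysis, it assumes exact ranges and unsaturated inputs. Saturation would bring the estimate into (6) and remains to be studied.
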